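# Hardness of Bayesian Persuasion for Algorithmic Recourse under a Fixed, Known Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who keeps a linear assessment rule secret can still guide a decision subject by recommending an action. Harris et al. (NeurIPS 2022) find the best Bayesian incentive-compatible (BIC) recommendation policy with a linear program over *equivalence regions* of rules. With $m$ actions in fixed dimension $d$, there are $O(m^{d-1})$ regions. They ask whether some succinct priors admit an exact algorithm that is polynomial in $d$ and $m$. We prove two conditional lower bounds in which the reduction does not get to choose the prior.

First, fix $d\ge4$ and *any* prior with an almost everywhere continuous density, and let the actions and costs be the input. Under the randomized Strong Exponential Time Hypothesis, implementing a BIC policy that earns a constant fraction of the optimum takes time $m^{d-2-o(1)}$. When $d$ grows, the problem is NP-hard for the standard Gaussian prior and for the uniform prior on the unit cube. For the latter, it is NP-hard to tell an optimal value of at least $0.99$ from an optimal value of $0$.

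Second, consider any class of priors and action sets whose region probabilities have polynomial bit length, and let only the real-valued costs and the preferred action vary. Under a non-uniform Exponential Time Hypothesis, the optimal value has quasi-polynomial circuits if and only if at most quasi-polynomially many regions have positive probability.

## 1 Introduction

Lenders, employers and universities often assess people with models that they will not publish. They may nevertheless want to tell an applicant what to do next. A bank, for example, would rather see a borrower reduce a debt than move it between accounts. Advice of this kind works only if following it is in the applicant's interest.

Harris, Chen, Kim, Talwalkar, Heidari and Wu [9] model such advice as Bayesian persuasion [11] about a hidden linear classifier, and they give two algorithms. The first is an exact linear program, OPT-LP, with variables for every region of classifiers that the applicant considers equivalent. There can be exponentially many regions. The second samples from the prior and runs in time $\mathrm{poly}(m,1/\epsilon)$, but its recommendations are only $\epsilon$-BIC. They leave open whether a succinct prior, or richer query access to the prior, permits exact and efficient computation.

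The question is natural because the priors of interest are simple: the experiments in [9] use isotropic Gaussians. The lower bounds of Dughmi and Xu [3] either choose the distribution of payoffs as part of the instance or hide it behind a sampling oracle. This leaves the following question: *if the prior is simple, fixed in advance and completely known, can the decision maker avoid going through the regions?*

**Our contributions.** Under standard hypotheses, the answer is essentially no.

1. **Every continuous prior is hard (Section 3).** Fix $d\ge4$ and a prior with an almost everywhere continuous density, and allow arbitrary actions with costs in $[0,2]$. Under the randomized Strong Exponential Time Hypothesis (SETH), a BIC policy earning a constant fraction of the optimum cannot be implemented in time $O(m^{d-2-\gamma})$ for any $\gamma>0$. For the uniform prior, we match the exponent of the underlying decision problem up to an absolute additive constant.

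2. **Relaxing incentives is necessary even when the prior is known (Section 3).** When $d$ grows, it is NP-hard to distinguish a constant optimal value from zero, for standard Gaussian and uniform priors among others. Hence the dependence on $1/\epsilon$ in the sampling algorithm cannot be made polylogarithmic unless NP = RP. Under randomized SETH, it cannot even be made $\epsilon^{-0.99}$ while the time stays polynomial in the input length.

3. **The number of regions determines the complexity of the value (Section 4).** Assume a non-uniform Exponential Time Hypothesis (ETH). For *every* prior and action set with $N$ regions of non-negligible probability, computing the optimal value from real-valued costs needs circuits of size $N^{\Omega(1/\log m)}$, up to a polynomial factor. This allows unlimited preprocessing of the prior.

### 1.1 Related work

**Complexity of persuasion.** The closest work is that of Dughmi and Xu [3]. They solve persuasion with i.i.d. actions in polynomial time and show that the optimal value is #P-hard for independent, non-identical actions. They also show that a sender with only sample access must give up either exact incentives or near-optimality. Their #P-hardness result has no constant gap and does not address implementing a policy. Their sampling bound does not apply to a known prior. The results of Section 3 have none of these three restrictions.

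Gopalan, Nisan and Roughgarden [7] prove #P-hardness of membership in the polytope of Chow parameters, which corresponds to a uniform distribution of outcomes in our setting. Section 4 follows [3, 7] in passing from membership to linear optimization, and it applies to every distribution with a large support.

**Information release in strategic classification.** Cohen et al. [1] let the learner announce a set that contains the deployed classifier. They show that choosing this set is NP-hard for arbitrary priors, and they solve the problem for uniform priors in a one-dimensional setting. In the model of [9], we show that uniform priors remain hard.

**Techniques.** Encoding truth assignments by residues modulo primes goes back to Stockmeyer and Meyer [15]. Covering a box with strips is one of the 3SUM-hard problems of Gajentaan and Overmars [6]. Papadimitriou, Schapira and Singer [12] used the Sauer–Shelah lemma [13, 14] to find a hard problem inside an arbitrary large set family, and we use it in the same way. That a rare event can support a frequent recommendation is visible in [9, Proposition 3.2]. Our main construction makes the existence of such an event hard to decide, without control over the prior.

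## 2 Setting and background

We use the model of [9]. A rule $\theta\in\mathbb R^d$ is drawn from a common prior $\Pi$. The subject has features $x_0\in\mathbb R^d$, whose last coordinate is $1$, and a set $\mathcal A$ of $m\ge2$ actions. Action $a$ has cost $c(a)\in\mathbb R$ and moves the features to $x_0+\Delta x(a)$. The null action $a_\emptyset$ costs nothing and changes nothing. Write
$$X_a(\theta)=\mathbf 1\{(x_0+\Delta x(a))\cdot\theta\ge0\},\qquad u_{ds}(a,\theta)=2X_a(\theta)-1-c(a).$$
We say that $a$ is *accepted* if $X_a=1$. The actions we construct never change the last feature.

A *signaling policy* maps $\theta$ to a random recommendation $\sigma\in\mathcal A$. It is *$\epsilon$-BIC* if
$$\mathbb E[u_{ds}(a,\theta)-u_{ds}(b,\theta)\mid\sigma=a]\ge-\epsilon$$
for every $b$ and every $a$ that is recommended with positive probability. It is *BIC* if this holds with $\epsilon=0$. Its *value* is the decision maker's expected utility $\mathbb E[u_{dm}(\sigma)]$, and OPT is the largest value of a BIC policy.

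An *equivalence region* is the set of rules with a given outcome vector $(X_a)_{a\in\mathcal A}$, except that the all-zero and all-one vectors share a region. OPT-LP [9, Theorem 4.2] computes OPT using one variable for each pair of an action and a region. Throughout, $\|\cdot\|$ is the maximum norm.

### 2.1 Instances with a single target

In a *single-target instance*, $u_{dm}$ equals $1$ on one action $a_*$ and $0$ elsewhere. Every other action $b$ has a *cap* $t_b\in[0,1]$, and $c(a_*)-c(b)=2(1-t_b)$. If $P$ is the posterior given $\sigma=a_*$, then the $\epsilon$-BIC constraints for $a_*$ read
$$P(X_{a_*}=0)+P(X_b=1)\le t_b+\epsilon/2\qquad\text{for all }b\ne a_*.\tag{1}$$

**Lemma 2.1.** *Let $v>0$ and $\epsilon\ge0$. A single-target instance has an $\epsilon$-BIC policy of value at least $v$ if and only if some probability measure $P$ satisfies (1) and $vP\le\Pi$.*

*Proof.* Given the policy, take its posterior. Given $P$, recommend $a_*$ with probability $v\,\frac{dP}{d\Pi}(\theta)$, and otherwise recommend a best response to $\theta$. After multiplication by the probability of the signal, each incentive constraint is a sum over these two parts of the policy. Both parts satisfy it. ∎

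## 3 Hardness of computing a useful signaling policy

We first describe the priors to which our construction applies. Let $k=d-2$. For $\theta_1>0$, put
$$y(\theta)=(\theta_2,\dots,\theta_{d-1})/\theta_1\in\mathbb R^k,\qquad h(\theta)=\theta_d/\theta_1 .$$
For an integer $B\ge1$, let $\mu_B(E)=\Pi(\theta_1>0,\ |h|<B,\ y\in E)$.

**Definition 3.1 (Regular prior).** Let $0<p<1$. The prior $\Pi$ is *$p$-regular*, with *witness* $(B,y^\circ)\in\mathbb N\times\mathbb Q^k$, if

- **(R1)** $\mu_B(\{y:\|y-y^\circ\|\le B,\ y_1-y_1^\circ\ge1/B\})\ge p$, and
- **(R2)** $\mu_B(E)\ge\mathrm{vol}(E)/B$ for every Borel set $E\subseteq\{y:\|y-y^\circ\|\le1/B\}$.

A sequence $(\Pi_d)_{d\ge4}$ is *uniformly $p$-regular* if a witness for $\Pi_d$ can be computed in time $\mathrm{poly}(d)$.

In words, the prior has some density near one point, and it has mass $p$ to one side of that point.

**Proposition 3.2.** *Let $0<p<\Pi(\theta_1>0)$.*

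1. *If $\Pi$ has an almost everywhere continuous density, then it is $p$-regular. The same holds if $(\theta_1,\dots,\theta_{d-1})$ has such a density and $\theta_d$ is constant.*
2. *The uniform priors on $[0,1]^d$ are uniformly $p$-regular. So are the Gaussians $\mathcal N(\bar\theta,\omega^2I_d)$, when $\omega>0$ and $\bar\theta_1$ are fixed and $\|\bar\theta\|$ is bounded independently of $d$.*

The proof is in Appendix A. Negating the first feature has the same effect as negating $\theta_1$. For a prior with a density, we may therefore always assume $\Pi(\theta_1>0)\ge1/2$.

We consider two tasks. In both, the prior is fixed. The input is a rational single-target instance with costs in $[0,2]$, together with a rational $\epsilon\in(0,1]$. Its total length in binary is $L$.

- The **$p$-gap problem** is to distinguish instances with $\mathrm{OPT}\ge p$ from instances in which every $\epsilon$-BIC policy has value $0$.
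- A **$\beta$-approximate recommender**, for a constant $\beta>0$, also receives the region of the true rule. It outputs one random recommendation. The resulting policy must be $\epsilon$-BIC and have value at least $\beta\cdot\mathrm{OPT}-\epsilon$.

A recommender need not write down its policy or evaluate it. Any implementation of an optimal solution of OPT-LP is a recommender.

**Theorem 3.3 (Fixed dimension).** *Assume randomized SETH. Fix $d\ge4$, a $p$-regular prior on $\mathbb R^d$, and $\beta>0$. Let $\lambda,\lambda'\ge0$ satisfy*
$$\lambda+d\lambda'<d-2 .$$
*Then there is neither an algorithm for the $p$-gap problem nor a $\beta$-approximate recommender with running time $O(L^{\lambda}\epsilon^{-\lambda'})$. This holds even on instances with $L=O(m\log m)$.*

Here randomized SETH [10] states that for every $\gamma>0$ there is an $r$ such that $r$-SAT on $n$ variables has no bounded-error algorithm with running time $O(2^{(1-\gamma)n})$.

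Taking $\lambda'=0$ gives the bound $m^{d-2-o(1)}$. Taking $d>(C+2)/\gamma$ rules out time $O(L^C\epsilon^{-(1-\gamma)})$. So if the degree in $L$ does not depend on $d$, the exponent of $1/\epsilon$ in any improvement of [9, Theorem 4.3] is at least $1$.

**Theorem 3.4 (Growing dimension).** *For every uniformly $p$-regular sequence of priors, the $p$-gap problem is NP-hard. Unless NP = RP, no $\beta$-approximate recommender for these priors runs in time $\mathrm{poly}(L)$.*

In particular, no form of query access to these priors helps if the queries can be simulated in polynomial time.

*Proof sketch.* We turn a formula into slabs that cover a box exactly when the formula is unsatisfiable. We place the box near $y^\circ$, so that mass $p$ of the prior lies on one side of all the slabs.

One rival action is slightly cheaper than $a_*$. Together with a few free actions, it forces the posterior to put a small mass $\delta$ in the box. Each slab also receives two rivals whose caps sum to $1$. On the rules that matter, at least one of the two is always accepted, and both are accepted inside the slab. The posterior must therefore avoid every slab. So if the formula is unsatisfiable, $a_*$ can never be recommended.

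The difficulty is the converse. The two caps also prescribe the posterior mass on each side of their slab, and we do not know on which side an uncovered point lies. We solve this by finding, for each slab, two small sets of rules outside the box that are separated by that slab alone. A policy can use whichever of the two offsets the uncovered point. One cost vector then works for every satisfying assignment. Appendix B gives the full proof.

For the uniform prior, the exponent in Theorem 3.3 is right up to an additive constant. We prove this in Appendix C.

**Proposition 3.5.** *There is an absolute constant $C$ such that, for fixed $d$ and rational $p$, the $p$-gap problem for the uniform prior on $[0,1]^d$ can be solved in time $O(L^{d+C})$.*

## 4 Characterizing when the optimal value is tractable

Section 3 chooses the actions and assumes a regular prior. We now drop both freedoms, at the price of studying the optimal value instead of the policy.

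An *environment* $\mathcal E=(x_0,\Delta x,\Pi)$ consists of arbitrary features, actions and prior. Let $N_L(\mathcal E)$ be the number of its regions with probability at least $2^{-L}$.

Let $\mathrm{size}_q(\mathcal E)$ be the size of the smallest Boolean circuit that receives the target and the costs of a single-target instance on $\mathcal E$ and outputs OPT within $2^{-q}$. The costs are rationals in $[-2,2]$ with $q$-bit numerators and denominators. The circuit may depend on $\mathcal E$ in any way.

By *non-uniform ETH* we mean the following hypothesis: for some $c>0$ and all large $n$, satisfiability of 3-CNF formulas with at most $n$ variables and at most $n$ clauses requires circuits of size $2^{cn}$.

**Theorem 4.1 (Every environment).** *Assume non-uniform ETH. There are a constant $c'>0$ and positive integers $C,C'$ such that, for every environment $\mathcal E$ with $m$ actions and every integer $L\ge m$,*
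$$\mathrm{size}_{L^C}(\mathcal E)\ \ge\ N_L(\mathcal E)^{c'/\log_2 m}\big/L^{C'}.$$
*If $X_a\ge X_{a_\emptyset}$ almost surely for all $a$, then the bound holds even for costs in $[0,2]$.*

The proof is in Appendix D.

**Corollary 4.2 (Dichotomy).** *Assume non-uniform ETH. Consider any class of environments, each with a size parameter $L\ge m$, whose region probabilities are rationals with denominators at most $2^L$. Then $\mathrm{size}_q\le2^{\mathrm{polylog}(L+q)}$ throughout the class if and only if the number of regions of positive probability is at most $2^{\mathrm{polylog}(L)}$ throughout the class.*

*Proof.* Every region of positive probability is counted by $N_L$, so Theorem 4.1 gives one direction. For the other, hard-wire these regions and their probabilities into a circuit that solves OPT-LP. ∎

Similarly, a polynomial-time algorithm for the value on such a class, with descriptions of length $L$, forces OPT-LP to have only $m^{O(\log L)}$ variables once null regions are deleted.

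Theorem 4.1 also covers actions that change a single feature. Take $x_0=e_d$, $\Delta x(a_i)=e_i$ for $i<d$, and the standard Gaussian prior. Conditioning on $\theta_d\in[-1,-1/2]$ shows that $2^{d-1}$ regions have probability at least $2^{-O(d)}$. Under non-uniform ETH, computing the value to $\mathrm{poly}(d)$ bits therefore needs circuits of size $2^{\Omega(d/\log d)}$.

## 5 Conclusion

A simple prior does not make optimal recourse recommendations easy to compute. Under the stated hypotheses, the dependence of the exact algorithm of [9] on the number of regions is largely unavoidable, and so is the relaxation of incentives in the efficient one. Two questions remain.

**Structured actions and costs.** Section 3 uses large feature changes with finely tuned costs. We do not know whether its conclusions hold when the cost is a norm of the feature change.

**A polynomial dichotomy.** Theorem 4.1 loses a factor $\log m$ in the exponent, and it concerns only the value. We do not know whether some class with slightly superpolynomially many regions admits a polynomial-time algorithm.

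## A Proof of Proposition 3.2

**Part 1.** The variable $y_1$ has no atoms on $\{\theta_1>0\}$. So there is a number $q$ with
$$\Pi(\theta_1>0,\ y_1>q)>p\qquad\text{and}\qquad\Pi(\theta_1>0,\ y_1<q)>0 .$$
The second event is open, and it contains a point at which the density is positive and continuous. Hence the density is bounded away from zero near some rational point $\theta^\circ$ of that event. Put $y^\circ=y(\theta^\circ)$.

Since $(\theta_1,y,\theta_d)$ is a smooth coordinate system near $\theta^\circ$, (R2) holds for all large $B$. The events in (R1) increase to $\{\theta_1>0,\ y_1>y^\circ_1\}$, so (R1) also holds for all large $B$. If $\theta_d$ is constant, apply the same argument to the first $d-1$ coordinates.

**Part 2.** For the Gaussians, take $y^\circ=(-q,0,\dots,0)$ with $q$ a large integer constant, and put $\eta=1$. For the cube, take $y^\circ=(\eta,\frac12,\dots,\frac12)$ with $\eta\le1/8$ a small positive rational constant. In both cases we can ensure that
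$$\Pi(\theta_1>0,\ y_1\ge y_1^\circ+\eta)\ge p'$$
for a constant $p'>p$ and all $d$.

The density is at least $2^{-O(d)}$ on $\{\frac12\le\theta_1\le1,\ 0\le h\le1,\ \|y-y^\circ\|\le\eta\}$. The map $(\theta_1,y,h)\mapsto\theta$ has Jacobian $\theta_1^{d-1}\ge2^{-d}$ there. So (R2) holds with $B=2^{Cd}$ for a large integer constant $C$. Finally, Markov's inequality gives
$$\Pi(\theta_1>0,\ \|\theta\|\ge B\theta_1/2)\le\Pi(0<\theta_1\le2/\sqrt B)+\Pi(\|\theta\|\ge\sqrt B)=O(d/\sqrt B).$$
This is less than $p'-p$ for large $C$, which gives (R1). ∎

## B Proof of Theorems 3.3 and 3.4

Fix $r$. Let $\varphi$ be an $r$-CNF formula with distinct nonempty clauses on $n$ variables, where $n$ is large, and let $2\le k\le n$. Define
$$g=\lceil2\log_2n\rceil,\qquad K=r\,2^{(g+1)r},\qquad s=2^{(g+1)\lceil\lceil n/k\rceil/g\rceil}.$$
Note that $K=\mathrm{poly}(n)$. The first lemma encodes $\varphi$ by slabs.

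**Lemma B.1.** *For every integer $S\ge s$, one can list in time $s\cdot\mathrm{poly}(n,\log S)$ a family of $N\le4K^2s$ slabs*
$$Z_i=\{\xi\in\mathbb R^k:\nu_i\cdot\xi\in I_i\},\qquad I_i=[l_i^-,l_i^+]\subseteq[-S,S],$$
*with the following properties.*

- *(a) Each $\nu_i$ is a probability vector whose entries have a common denominator at most $K$. Each endpoint has denominator at most $4K$. Intervals with the same normal are at distance at least $1/(4K^2)$. Some slab has $\nu_i=e_1$ and $l_i^+=S$.*
- *(b) If $\varphi$ is unsatisfiable, the slabs cover $[-S,S]^k$.*
- *(c) If $\varphi$ is satisfiable, some $\hat\xi\in\{0,\dots,s-1\}^k$ has $\mathrm{dist}(\nu_i\cdot\hat\xi,I_i)\ge1/(4K)$ for all $i$.*

The second lemma turns the slabs into a recourse instance.

**Lemma B.2.** *Given $\varphi$ and a witness for a $p$-regular prior $\Pi$ on $\mathbb R^{k+2}$, one can construct a single-target instance with costs in $[0,2]$, a number $0<\epsilon\le1/s$, and a region $R^\circ$ with $\Pi(R^\circ)\ge p$, such that:*

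- *(i) If $\varphi$ is satisfiable, then $\mathrm{OPT}\ge p$.*
- *(ii) If $\varphi$ is unsatisfiable, then every $\epsilon$-BIC policy has value $0$.*
- *(iii) Every $\epsilon$-BIC policy of value $v$ has $\Pr(\sigma=a_*\mid R^\circ)\ge v/2$.*
- *(iv) We have $s\le m\le s\cdot\mathrm{poly}(n)$. The construction takes time $s$ times a polynomial in $n$ and the length of the witness. If $k$ and the witness are fixed, then $1/\epsilon\le s^{k+2}\,\mathrm{poly}(n)$ and every number has $O(\log s)$ bits.*

*Proof of the theorems.* By (i) and (ii), an algorithm for the gap problem decides $\varphi$.

A recommender also decides $\varphi$ when it is run on $R^\circ$. If $\varphi$ is satisfiable, its value is at least $\beta p-\epsilon\ge\beta p/2$ for large $n$. By (iii), it then outputs $a_*$ with probability at least $\beta p/4$. If $\varphi$ is unsatisfiable, it never outputs $a_*$, by (ii) and because $\Pi(R^\circ)>0$. So a constant number of runs decides $\varphi$ with one-sided error.

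For Theorem 3.3, take $k=d-2$. Then
$$s=2^{(1+o(1))n/k},\qquad L=O(m\log m)=s^{1+o(1)},\qquad 1/\epsilon\le s^{d+o(1)} .$$
The total time is at most $s^{\max(1,\lambda+d\lambda')+o(1)}$. Since $\max(1,\lambda+d\lambda')<k$, this is $O(2^{(1-\gamma)n})$ for some $\gamma>0$ that does not depend on $r$. This contradicts randomized SETH.

For Theorem 3.4, take $r=3$ and $k=n$. Then $s=O(n^2)$, and the reduction runs in polynomial time. ∎

### Proof of Lemma B.1

Split the variables into $k$ blocks of size at most $\lceil n/k\rceil$. Split each block into as few groups of size at most $g$ as possible. Give each group its own prime in $(2^g,2^{g+1})$. By the prime number theorem, there are at least $n$ such primes for large $n$.

A point $\xi\in\mathbb Z^k$ encodes an assignment as follows. A group in block $j$ with prime $q$ reads its variables from the lowest bits of $\xi_j\bmod q$. The product of the primes in a block is at most $s$. By the Chinese remainder theorem, every assignment is therefore encoded by a point of $\{0,\dots,s-1\}^k$.

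Suppose that clause $C$ involves the groups with primes $q_1,\dots,q_{r'}$, which lie in blocks $j_1,\dots,j_{r'}$. Here $r'\le r$, and blocks may repeat. Put
$$Q=\prod_i q_i,\qquad\alpha_C=\sum_i(Q/q_i)\,e_{j_i}.$$
Then $1\le\|\alpha_C\|_1\le K$, and $\alpha_C\cdot\xi\equiv(Q/q_i)\,\xi_{j_i}\pmod{q_i}$. Since $Q/q_i$ is invertible modulo $q_i$, the integer $\alpha_C\cdot\xi$ determines every residue that $C$ reads. Let $F_C$ be the set of integers in $[0,(s-1)\|\alpha_C\|_1]$ whose decoded residues falsify $C$.

We use two kinds of slabs.

- *Grid slabs.* Remove from $[-S,S]$ the open $\frac1{4K}$-neighborhoods of $0,\dots,s-1$. For each of the $s+1$ remaining intervals $I$ and each $j\le k$, take $\{\xi_j\in I\}$.
- *Clause slabs.* For each $C$ and $v\in F_C$, take $\{|\alpha_C\cdot\xi-v|\le1/4\}$, written with normal $\alpha_C/\|\alpha_C\|_1$.

There are at most $(2n+1)^r\le K$ clauses. So there are at most $k(s+1)+K^2s\le4K^2s$ slabs.

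Merge intersecting intervals that have the same normal. Every endpoint has the form $i/(4q)$ for integers $i$ and $1\le q\le K$. Distinct endpoints therefore differ by at least $1/(4K^2)$, and (a) follows.

For (b), a point $\xi\in[-S,S]^k$ outside the grid slabs is within $1/(4K)$ of some $\xi'\in\{0,\dots,s-1\}^k$. The point $\xi'$ falsifies some clause $C$. Then $\alpha_C\cdot\xi'\in F_C$ and $|\alpha_C\cdot(\xi-\xi')|\le1/4$, so $\xi$ lies in a clause slab.

For (c), let $\hat\xi$ encode a satisfying assignment. Its distance from each grid interval is at least $1/(4K)$. For each $C$, the integer $\alpha_C\cdot\hat\xi$ is not in $F_C$, so the distance from each clause interval is at least $3/(4K)$. Merging does not change the union of the intervals that have a given normal, so it preserves these bounds. ∎

### Proof of Lemma B.2

Let $(B,y^\circ)$ be the witness. Set
$$\tau=4K^2,\quad\rho=\frac1{4\tau},\quad D=\tau^k,\quad S=3sD,\quad w=(\tau,\tau^2,\dots,\tau^k),\quad f(\xi)=\xi_2-\xi_1 .$$
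Then $\|w\|=D\ge16$ and $f(w)\ge12$. Apply Lemma B.1 with this $S$, and define
$$U=\{\xi:\|\xi\|<D(f(\xi)+2s)\},\qquad J=\{\xi:f(\xi)<s\}.$$
These definitions give
$$U\cap J\subseteq[-S,S]^k.\tag{2}$$

Say that $\xi$ is *above* slab $i$ if $\nu_i\cdot\xi>l_i^+$, and *below* it if $\nu_i\cdot\xi<l_i^-$. Call $\xi$ *clear* if
$$\|\xi\|\le D(f(\xi)+2s)-\rho\qquad\text{and}\qquad\mathrm{dist}(\nu_i\cdot\xi,I_i)\ge\rho\ \text{ for all }i.$$
Let $\square(\xi)$ be the closed cube of radius $\rho$ about $\xi$. On this cube, each form $\nu_i$ differs from its value at the center by at most $\rho$.

If $\varphi$ is satisfiable, every point of $\square(\hat\xi)$ has norm at most $s-\rho$ and satisfies $|f|\le s-\rho$. Since $1/(4K)\ge2\rho$, all these points are clear, and they lie on the same side of each slab as $\hat\xi$.

**Step 1: two points separated by each slab alone.** Let $\nu\ne\nu'$ be two of the normals, and let $j$ be the last coordinate in which they differ. They differ there by at least $1/K^2$, and $\|\nu-\nu'\|_1\le2$. Hence
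$$|(\nu-\nu')\cdot w|\ge\tau^j/K^2-2\tau^{j-1}=2\tau^{j-1}\ge2 .$$

The line $\kappa\mapsto2Sw+\kappa\mathbf 1$ meets $Z_i$ for $\kappa\in I_i-2S\,\nu_i\cdot w$. Two such parameter intervals are at distance at least $2S$ if their normals differ. By Lemma B.1(a), they are at distance at least $4\rho$ if their normals agree. Renumber the slabs in increasing order along the line.

Let $\xi_i^-$ and $\xi_i^+$ be the points of the line whose parameters are $2\rho$ before and $2\rho$ after the $i$th interval. Then $\xi_i^-$ is below slab $i$ and $\xi_i^+$ is above it. Moreover,
$$\text{both points }\xi_j^\pm\text{ are below slab }i\text{ if }j<i,\text{ and both are above it if }j>i.\tag{3}$$

Each of these points has $\nu_j$-value at distance at least $2\rho$ from $I_j$, for every $j$. On $\square(\xi_i^\pm)$ we also have
$$\|\xi\|\le2SD+S+1\le3SD,\qquad f(\xi)\ge24S-2\rho\ge4S .$$
So every point of $\square(\xi_i^\pm)$ is clear and lies on the same side of each slab as the center.

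**Step 2: placing the slabs in the prior.** Put $\Gamma=6BSD^2$ and define the affine map
$$\psi(y)=\Gamma(\eta+B^2\eta_1w),\qquad\eta=y-y^\circ .$$
Its determinant is $\Gamma^k(1+B^2\tau)$. For $\theta_1>0$, write $\xi(\theta)=\psi(y(\theta))$.

Let $W$ be the event measured in (R1), so that $\Pi(W)\ge p$. On $W$ we have $B^2\eta_1\ge B\ge\|\eta\|$. Thus $\xi=\kappa(w+e)$ for some $\kappa\ge\Gamma$ and $\|e\|\le1$. Every coordinate of $\xi$ lies in $[3\kappa,(D+1)\kappa]$, and $f(\xi)\ge10\kappa$. So on $W$, the point $\xi$ is clear, lies above every slab, lies outside $J$, and has norm greater than $3SD$.

Now suppose that $\|\xi\|\le3SD$. From $\xi_1=\Gamma\eta_1(1+B^2\tau)$ we get $B^2|\eta_1|\le\|\xi\|/\Gamma$. Therefore
$$\|\eta\|\le(1+D)\|\xi\|/\Gamma\le1/B .$$
So (R2) applies to the preimage of each of our cubes. For a center $\zeta\in\{\hat\xi,\xi_1^\pm,\dots,\xi_N^\pm\}$, let
$$E(\zeta)=\{\theta:\theta_1>0,\ |h|<B,\ \xi(\theta)\in\square(\zeta)\}.$$
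This event is disjoint from $W$, and
$$\Pi(E(\zeta))\ge\mu_0:=\frac{(2\rho/\Gamma)^k}{B(1+B^2\tau)}.$$
Set
$$\delta=\frac{\mu_0}{N+1},\qquad\epsilon=\frac{\delta}{2(N+k+1)} .$$
Since $\mu_0\le1/\Gamma$ and $\Gamma\ge2\tau s\ge2N$, we have $N\mu_0\le1/2$ and $\epsilon\le1/s$.

**Step 3: actions and costs.** Let $x_0=(-B,0,\dots,0,1)$. The target $a_*$ moves the features to $(B,0,\dots,0,1)$ and costs $2$. Every other action $b$ costs $2t_b$, so $a_\emptyset$ has cap $0$. The event that $a_*$ is accepted and $a_\emptyset$ is rejected is
$$M=\{\theta_1>0,\ -B\le h<B\}.$$
It contains $W$ and every $E(\zeta)$.

For an affine function $\ell$ on $\mathbb R^k$, the expression
$$\theta_d+B\theta_1+\frac{2B}{\rho}\,\theta_1\,\ell(\xi(\theta))$$
is a linear form in $\theta$ whose last coefficient is $1$. We associate with $\ell$ the action that moves the features to the coefficient vector of this form. On $M$ we have $0\le h+B<2B$. Therefore
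$$\text{on }M,\text{ this action is accepted if }\ell(\xi)\ge0\text{ and rejected if }\ell(\xi)\le-\rho.\tag{4}$$

We add the following actions.

| Action | $\ell(\xi)$ | Cap |
|---|---|---|
| $b_0$ | $f(\xi)-s$ | $1-\delta$ |
| $b_i^+$, for $1\le i\le N$ | $\nu_i\cdot\xi-l_i^-$ | $1-i\delta$ |
| $b_i^-$, for $1\le i\le N$ | $l_i^+-\nu_i\cdot\xi$ | $i\delta$ |
| $2k$ *guards*, one for each $j\le k$ and each sign | $\pm\xi_j-D(f(\xi)+2s)$ | $0$ |

If necessary, add copies of a guard so that $m\ge s$. Copies impose no new constraints, so we ignore them below.

Let $R^\circ$ be the region in which exactly $a_*,b_0,b_1^+,\dots,b_N^+$ are accepted. By Step 2 and (4), $W\subseteq R^\circ$. Note that the instance does not depend on $\hat\xi$.

**Proof of (i).** For each $i$, let $\zeta_i\in\{\xi_i^-,\xi_i^+\}$ lie on the side of slab $i$ opposite to $\hat\xi$. Define
$$P=(1-\mu_0)\,\Pi(\cdot\mid W)+\delta\,\Pi(\cdot\mid E(\hat\xi))+\delta\sum_{i=1}^N\Pi(\cdot\mid E(\zeta_i)).$$
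Its density with respect to $\Pi$ is at most $1/p$ on $W$, and at most $(N+1)\delta/\mu_0=1$ elsewhere. Hence $pP\le\Pi$.

Under $P$, the rule lies in $M$ and $\xi$ is clear. So $a_*$ is accepted, while $a_\emptyset$ and all guards are rejected. The action $b_0$ is rejected on $E(\hat\xi)$, so $P(X_{b_0}=1)\le1-\delta$.

By (4), $b_i^-$ is accepted exactly when $\xi$ is below slab $i$, and $b_i^+$ is accepted exactly when $\xi$ is above it. By (3), the components of $P$ below slab $i$ are those of $\zeta_1,\dots,\zeta_{i-1}$ and exactly one of $\hat\xi$ and $\zeta_i$. Therefore
$$P(X_{b_i^-}=1)=i\delta,\qquad P(X_{b_i^+}=1)=1-i\delta .$$
So (1) holds with $\epsilon=0$, and Lemma 2.1 gives $\mathrm{OPT}\ge p$.

**Proof of (ii).** Suppose that an $\epsilon$-BIC policy has positive value, and let $P$ be its posterior given $a_*$. We apply (1) and (4) to each kind of rival.

- The null action gives $P(M^c)\le\epsilon/2$.
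- On $M$, some guard is accepted whenever $\xi\notin U$. So $P(M,\ \xi\notin U)\le k\epsilon$.
- On $M$, the action $b_0$ is accepted whenever $\xi\notin J$. So $P(M,\ \xi\notin J)\le1-\delta+\epsilon/2$.
- On $M$, at least one of $b_i^\pm$ is accepted, and both are accepted when $\xi\in Z_i$. So $P(M)+P(M,\ \xi\in Z_i)\le1+\epsilon$, which gives $P(M,\ \xi\in Z_i)\le3\epsilon/2$.

If $\varphi$ is unsatisfiable, then (2) and Lemma B.1(b) show that these events cover all rules. This gives the contradiction
$$1\le1-\delta+(1+k+3N/2)\,\epsilon<1 .$$

**Proof of (iii).** We may assume that $v>0$. Let $P$ be the posterior given $a_*$.

Suppose that $\theta\in M$ and that all guards and all $b_i^-$ are rejected. By (4), $\xi\in U$ and $\xi$ is above every slab, so every $b_i^+$ is accepted. Lemma B.1(a) gives $\xi_1>S$. Hence $\xi\notin J$ by (2), and $b_0$ is accepted. Thus $\theta\in R^\circ$.

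A union bound using (1) now gives
$$1-P(R^\circ)\le\frac\epsilon2+k\epsilon+N\Big(N\delta+\frac\epsilon2\Big)\le\frac\delta2+N^2\delta\le N\mu_0\le\frac12 .$$
Therefore $\Pr(\sigma=a_*\mid R^\circ)=vP(R^\circ)/\Pi(R^\circ)\ge v/2$.

**Proof of (iv).** Before padding there are $2N+2k+3$ actions. After the slabs are sorted, each action is given by an explicit formula in numbers whose length is polynomial in $n$ and the length of the witness.

Now fix $k$ and the witness. Then $\tau$ and $D$ are $\mathrm{poly}(n)$, while $S$, $\Gamma$ and $N$ are at most $s\cdot\mathrm{poly}(n)$. So $1/\mu_0\le s^k\,\mathrm{poly}(n)$ and $1/\epsilon\le s^{k+2}\,\mathrm{poly}(n)$. All numerators and denominators are $s^{O(1)}$. ∎

## C Proof of Proposition 3.5

The $m$ acceptance hyperplanes divide the cube into cells. In fixed dimension, these cells can be constructed and triangulated into $O(m^d)$ simplices with $O(m^d)$ arithmetic operations [4, 5]. Compute the outcome vector and the volume of each simplex. Round the volumes down to a common precision of $O(L)$ bits, so that the total loss is at most $\epsilon p/4$. Call the resulting measure $\tilde\Pi\le\Pi$.

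Accept if some measure $\phi\le\tilde\Pi$ has mass at least $p/2$ and satisfies (1) after normalization. By Lemma 2.1, acceptance implies that some $\epsilon$-BIC policy has positive value.

Conversely, suppose that $\mathrm{OPT}\ge p$, and take $P$ from Lemma 2.1. Let $\phi$ give each simplex the smaller of its masses under $pP$ and $\tilde\Pi$. Its total mass $v$ satisfies $v\ge p-\epsilon p/4\ge p/2$, and
$$\phi(X_{a_*}=0)+\phi(X_b=1)\le p\,t_b\le v\,t_b+\epsilon p/4\le v\,(t_b+\epsilon/2).$$
So the algorithm accepts.

The test consists of linear constraints on $m+1$ numbers: the mass of $\phi$ and the values $\phi(X_a=1)$. The attainable vectors form a polytope whose vertices have $\mathrm{poly}(L)$ bits. A linear function can be maximized over this polytope in one pass through the simplices. By the polynomial equivalence of optimization and separation for rational polyhedra [8, Theorem 6.4.9], the test takes $\mathrm{poly}(L)$ passes. The degree of this polynomial does not depend on $d$. ∎

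## D Proof of Theorem 4.1

In this appendix, $k$ denotes a number of actions. The first lemma finds a full cube of outcomes in any environment with many regions.

**Lemma D.1.** *If $k\ge1$ and $N_L(\mathcal E)\ge m^{k+2}$, then there are distinct actions $a_*,a',b_1,\dots,b_k$ such that, for every $x\in\{0,1\}^k$,*
$$\pi(x):=\Pi\big(X_{a_*}=1,\ X_{a'}=0,\ (X_{b_1},\dots,X_{b_k})=x\big)\ge2^{-L}.$$
*If $X_a\ge X_{a_\emptyset}$ almost surely for all $a$, then one can take $a'=a_\emptyset$.*

The second lemma shows that such a cube is hard, whatever the masses $\pi(x)$ are.

**Lemma D.2.** *Given such actions, Subset Sum on $k$ nonnegative integers of $O(k)$ bits can be solved in time $\mathrm{poly}(L)$, using an oracle that computes OPT to a requested precision for single-target instances on $\mathcal E$. The queried costs lie in $[-2,2]$, and they lie in $[0,2]$ if $a'=a_\emptyset$.*

*Proof of Theorem 4.1.* Let $N=N_L(\mathcal E)$, which we may assume is positive. Put $k=\lfloor\log_mN\rfloor-2$ and $n=\lfloor k/4\rfloor$. If $n$ is bounded by a constant, the claim holds for large enough $C'$, because $L\ge2$.

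Otherwise, the standard reduction [2] turns a 3-CNF formula with at most $n$ variables and $n$ clauses into Subset Sum on at most $4n\le k$ integers of $O(n)$ bits. Pad this list with zeros. Apply Lemmas D.1 and D.2, hard-wire the actions, and replace every oracle call by a circuit. For suitable absolute constants, this gives a satisfiability circuit of size $L^{O(1)}\,\mathrm{size}_{L^C}(\mathcal E)$. By non-uniform ETH, this size is at least
$$2^{cn}=\Omega\big(N^{c/(4\log_2m)}\big).\qquad∎$$

### Proof of Lemma D.1

Let $N=N_L(\mathcal E)\ge m$. At least $N-1$ nonconstant outcome vectors have probability at least $2^{-L}$. Each of them has $X_{a_*}=1$ and $X_{a'}=0$ for some ordered pair $(a_*,a')$. Under the extra assumption, we can always choose $a'=a_\emptyset$. Some pair therefore serves at least
$$\frac{N-1}{m(m-1)}\ge\frac N{m^2}\ge m^k$$
vectors. These vectors are distinct on the other $m-2$ coordinates.

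The Sauer–Shelah lemma [13, 14] states that a family of more than $\sum_{i<k}\binom{m-2}{i}$ binary vectors of length $m-2$ takes all $2^k$ patterns on some $k$ coordinates. This sum is at most $(m-1)^{k-1}<m^k$, so the lemma applies. ∎

### Proof of Lemma D.2

For $t\in[0,1]^k$, give $a'$ cap $0$, give $b_i$ cap $t_i$, and give every other action cap $1$. With the convention $t_{a_*}=1$, the costs $c(a)=2(t_a-t_{a_\emptyset})$ realize these caps and lie in the stated ranges.

The cap on $a'$ confines the posterior to $\{X_{a_*}=1,\ X_{a'}=0\}$. By Lemma 2.1, OPT therefore equals
$$F(t)=\max\Big\{\sum_x\phi(x):\ 0\le\phi\le\pi,\ \ \sum_x\phi(x)x_i\le t_i\sum_x\phi(x)\ \text{ for all }i\Big\}.$$
The function $F$ is nondecreasing. Consider the polytope
$$\mathcal K=\Big\{(\alpha,z)\in\mathbb R\times[0,2]^k:\ \text{some }0\le\phi\le\pi\text{ has }\sum_x\phi(x)=\alpha\text{ and }\sum_x\phi(x)\,x\le z\Big\}.$$
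It lies in $[0,2]^{k+1}$. It contains the Euclidean ball of radius $2^{-L-1}$ about $(2^{-L-1},\frac32,\dots,\frac32)$. For $\alpha>0$ and $z\in[0,2]^k$, scaling $\phi$ shows that
$$(\alpha,z)\in\mathcal K\iff\alpha\le F(\min(z/\alpha,\mathbf 1)),\tag{5}$$
where the minimum is taken coordinatewise.

A *weak membership oracle* receives a point and a tolerance $\eta>0$. It must correctly assert either that the point is within $\eta$ of $\mathcal K$, or that the closed $\eta$-ball about the point is not contained in $\mathcal K$. We implement one as follows. If $\alpha\le0$ or $z\notin[0,2]^k$, the second assertion is correct. Otherwise, put $t=\min(z/\alpha,\mathbf 1)$ and obtain an estimate $\tilde F$ within $\eta$ of $F(t)$.

- If $\tilde F\ge\alpha$, then $(\min(\alpha,F(t)),z)$ lies in $\mathcal K$ and is within $\eta$ of the query. The first assertion is correct.
- If $\tilde F<\alpha$, then $F(t)<\alpha+\eta$. By (5) and monotonicity, $(\alpha+\eta,z)\notin\mathcal K$. The second assertion is correct.

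Suppose that a convex body is given by a weak membership oracle, an explicit inner ball and an outer radius. Then the maximum of a rational linear function over it can be found within $2^{-b}$ in time polynomial in $b$ and the length of these data [8, Theorem 4.3.2 and Corollary 4.3.11].

Let $w\in\mathbb Z_{\ge0}^k$ be the Subset Sum weights. Since $k\le m\le L$, for any integer $T$ of $O(k)$ bits we can compute
$$H(T):=\max_{(\alpha,z)\in\mathcal K}(T\alpha-w\cdot z)=\sum_x\pi(x)\max(T-w\cdot x,\,0)$$
within $2^{-L-4}$ in time $\mathrm{poly}(L)$. Because each $w\cdot x$ is an integer,
$$H(T+1)-2H(T)+H(T-1)=\sum_{x:\ w\cdot x=T}\pi(x).$$
The right side is $0$ if no subset sums to $T$, and it is at least $2^{-L}$ otherwise. Our estimate of the left side has error at most $2^{-L-2}$, so it distinguishes the two cases. ∎
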